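\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\HC}{\overline{\mathbb{H}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\matt}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\medskip}

\title{\bf Distributed Control of Linear Multi-Channel Systems\\ with Unknown Transmission Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditions are given under which finite-dimensional, linear time-invariant distributed controllers can stabilize, at a prescribed rate, a jointly controllable and jointly observable continuous-time multi-channel system over a strongly connected network. The transmission delays are constant but are known only to lie in an interval. Each delay is assumed to be shared by all arcs of some cycle, as happens when links are equally slow in both directions. The conditions involve the process only through its decentralized fixed spectrum, one eigenvalue at a time. They are necessary and sufficient in two cases: networks of period one, such as aperiodic graphs with a common delay, and networks of two-way links in which the agents with access to the process communicate through relays. For delays in $[0,T]$ this gives the exact delay margin. If the unstable fixed eigenvalues are real and $\lambda>0$ is the largest, the margins in the two cases are $2/\lambda$ and $1/\lambda$ per link, whatever the size of the network. For all other connected networks of two-way links the margin is determined within a factor of two.
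\end{abstract}

\section{Introduction}

A familiar limitation of time-invariant feedback concerns the system $\dot x=\lambda x+u(t-\tau)$ with $\lambda>0$. A controller with transfer function $-g(s)/p(s)$ produces the characteristic function
\[
\phi(s,w)=(s-\lambda)p(s)+g(s)w,\qquad w=e^{-s\tau},
\]
and the supremum of those $T$ for which one controller can give stability for all $\tau\in[0,T]$ is $2/\lambda$ \cite{mm}. If the control signal must cross $L$ such delays in succession, the tolerable delay per link falls to $2/(L\lambda)$. This suggests that unknown delays must eventually defeat feedback over a large network. Note, however, that
\[
\phi(s,w)^L=(s-\lambda)r(s,w)+g(s)^Lw^L
\]
for some polynomial $r$. Thus the controller $-g^L/r$, acting through all $L$ links, would produce the same closed-loop roots as the original controller does through one. Such a controller contains the unknown delay and so cannot be built in isolation. A network, on the other hand, supplies copies of its own delays: an agent can send a signal around a cycle and use the echo.

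The aim of this paper is to find out how much can be accomplished in this way for a general multi-channel system. It turns out that when every delay can be echoed, neither the number of links, nor the zeros of the process, nor the number of its unstable eigenvalues can erode the delay margin below a level set by a single eigenvalue of the fixed spectrum. For two broad classes of networks this level is exactly the margin. The controllers are linear and time-invariant, and they use no clocks, time stamps or delay estimates.

\section{The Problem}\label{prob}

The process to be controlled is the $n$-dimensional system with $m>1$ channels
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i=1}^mB_iu_i,\qquad y_i=C_ix,\quad i\in\{1,\ldots,m\}.
\end{equation}
All matrices are real. With $B=\matt{B_1&\cdots&B_m}$ and $C=\text{column}\{C_1,\ldots,C_m\}$, it is assumed throughout that $(A,B)$ is controllable and $(C,A)$ is observable. Agent $i$ measures $y_i$ and sets $u_i$. Some $B_i$ and $C_i$ may be zero, and an agent for which both are zero is called a {\em relay}.

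The agents are the vertices of a strongly connected directed graph $\mathbb N$, which may have parallel arcs and self-arcs. The arcs are partitioned into $K$ {\em classes}, and $c(e)$ denotes the class of arc $e$. All arcs of class $k$ have the same constant delay $\tau_k$. Nothing is known about $(\tau_1,\ldots,\tau_K)$ except that it lies in $[a,b]^K$, where $0\le a\le b$. Agent $i$ uses a finite-dimensional controller
\begin{equation}\label{ctrl}
\matt{\dot z_i(t)\\u_i(t)}=J_i\matt{z_i(t)\\y_i(t)}+\sum_{e:\,j\to i}H_ez_j(t-\tau_{c(e)})
\end{equation}
with real constant matrices $J_i$ and $H_e$. No bound is placed on the dimensions of the $z_i$. The closed-loop system is a retarded differential equation. A rate $\sigma\ge0$ is {\em attainable} if there is one family of controllers (\ref{ctrl}) for which, for every delay vector in $[a,b]^K$, all closed-loop characteristic roots have real parts less than $-\sigma$. Attainability of the rate $0$ thus means exponential stabilizability. The problem is to decide which rates are attainable.

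Except in \S\ref{oneway}, it is assumed that {\em each class contains a directed cycle}. Let $d_k$ be the greatest common divisor of the lengths of the cycles contained in class $k$. The least common multiple $d$ of the $d_k$ is the network's {\em period}. There are three main examples.

\begin{enumerate}
\item {\em Two-way links.} Each edge of a connected undirected graph has its own unknown delay, the same in both directions. A class is a pair of opposite arcs, and $d=2$. If every link has a relay at one or both of its ends, the network is called {\em relayed}. This describes agents connected through switches or routers.
\item {\em A common delay.} There is one class, and $d$ is the usual period of $\mathbb N$. Thus $d=1$ for every aperiodic graph.
\item {\em Matched self-delays.} Each arc $j\to i$ of a strongly connected graph has its own unknown delay $\tau$, and $z_i(t-\tau)$ is available to agent $i$ along with $z_j(t-\tau)$, as in couplings of the form $z_i(t-\tau)-z_j(t-\tau)$. A class is an arc together with a self-arc, and $d=1$.
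\end{enumerate}

\subsection{Decentralized and Distributed Control}

The {\em fixed spectrum} $\Lambda$ of (\ref{plant}) is the set of numbers which are eigenvalues of $A+\sum_iB_iF_iC_i$ for all real $F_i$. Wang and Davison \cite{wd} showed that $\Lambda$ remains in the closed-loop spectrum under all {\em decentralized} controllers, meaning those of the form (\ref{ctrl}) with every $H_e=0$; see also \cite{cm}. Wang, Fullmer, Liu and Morse \cite{wflm,lwfm} proved that delay-free communication over a strongly connected graph removes this obstruction and makes every rate attainable. They reached the same conclusion for known delays in discrete time. Designs needing only local data were given in \cite{kls} for delay-free networks. Finite-dimensional stabilization with known delays is classical \cite{kkt}, whereas the sensitivity of networked controllers to unknown transmission delays continues to be studied \cite{bm}.

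For a single loop with an unknown delay, Middleton and Miller \cite{mm} obtained upper bounds on the delay margin, and lower bounds appear in \cite{qzc,rkl}. The single-loop margin depends on the unstable poles and zeros jointly. For instance, one real unstable pole $\lambda$ and one real zero $\zeta>\lambda$ limit it to $2/\lambda-2/\zeta$, which can be arbitrarily small \cite{mm}.

What then limits a network with unknown delays? It will be shown that the answer is the fixed spectrum. The necessity proof extends the device, due to \cite{mm}, of replacing a delay by an all-pass function. The idea of giving a controller copies of an uncertain element comes from gain scheduling \cite{packard}, and polynomial hulls have been used in frequency-domain design before \cite{hm}.

\section{Mimics of a Delay}\label{mimics}

Fix $\sigma\ge0$ and let $\HH=\{s:\re s>-\sigma\}$. For $s\in\partial\HH$ put
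\[
E_s=\{e^{-s\tau}:\tau\in[a,b]\},
\]
except that when this set is the whole unit circle, $E_s$ is taken to be the closed unit disc. The exception occurs just when $\sigma=0$ and $|s|(b-a)\ge2\pi$. Each $E_s$ is a point, a simple arc or a disc.

A {\em mimic} is a bounded holomorphic function $\HH\to\C$ whose limit values at each $s\in\partial\HH$ lie in $E_s$. Roughly speaking, a mimic looks like an admissible delay at each frequency, although the delay may vary with the frequency. Each $e^{-s\tau}$ with $\tau\in[a,b]$ is a mimic. Other mimics may have zeros, and these make up the {\em forbidden set}
\[
Z_\sigma[a,b]=\{\lambda\in\HH:\text{some mimic vanishes at }\lambda\}\cup\{\lambda\in\partial\HH:0\in E_\lambda\}.
\]
This set depends on neither the process nor the network. The set $Z_0[0,T]$ is computed in \S\ref{margins}.

Fix $\kappa>\sigma$. The variables $s$ and
\[
q=1/(s+\kappa)
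\]
will always be related in this way. As $s$ ranges over $\HC\cup\{\infty\}$, $q$ ranges over a closed disc $\Delta$ with $0\in\partial\Delta$. Let $E_\infty=\{w:|w|\le e^{\sigma b}\}$. By the maximum principle for bounded functions on a half plane, every mimic takes its values in $E_\infty$. The set
\[
X_{\partial}=\{(q,w):q\in\partial\Delta,\ w\in E_s\}
\]
is compact. Let $X$ be its {\em polynomial hull}, the set of points at which $|p|\le\max_{X_{\partial}}|p|$ for every polynomial $p$. Write $X_q=\{w:(q,w)\in X\}$ for its fibers.

A compact set equal to its hull is {\em polynomially convex}. Such a set has arbitrarily small neighborhoods which are polynomial polyhedra, and in the plane the property means that the complement is connected. These facts, and the other standard results from several complex variables used below, can be found in \cite{hor}. One deeper result is needed.

\medskip\noindent{\bf S\l odkowski's theorem} (\cite{slod}; see also \cite{forst}). {\em Let a compact subset of $\partial\Delta\times\C$ have over each point of $\partial\Delta$ a nonempty connected fiber with connected complement. Then its polynomial hull consists of the set itself and the graphs of those bounded holomorphic functions on the interior of $\Delta$ whose limit values at each boundary point lie in the fiber over that point.}\medskip

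Thus $X$ is the union of $X_{\partial}$ and the graphs of all mimics. In particular,
\begin{equation}\label{gamma}
\Gamma:=\{q:(q,0)\in X\}=\{0\}\cup\{1/(\lambda+\kappa):\lambda\in Z_\sigma[a,b]\}.
\end{equation}
Being slices of $X$, both $\Gamma$ and the $X_q$ are polynomially convex. The sets $X$ and $\Gamma$ are {\em symmetric}, that is, invariant under complex conjugation.

Two further facts will be used. The first belongs to the theory in \cite{slod,forst}, and a proof is included for completeness.

\begin{lemma}\label{conn}
Every fiber $X_q$, $q\in\Delta$, is connected.
\end{lemma}

\pf{Lemma \ref{conn}} This is clear on $\partial\Delta$. Suppose that for an interior point $q_0$ the fiber $X_{q_0}$ is covered by disjoint open sets $O_0$ and $O_1$ and meets both. There are mimics $w_0,w_1$, regarded as functions of $q$, with $w_0(q_0)\in O_0$ and $w_1(q_0)\in O_1$. Choose a compact polynomially convex neighborhood $X'$ of $X$ with $X'_{q_0}\subset O_0\cup O_1$. For a polynomial $p$, the function
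\[
I_p(q)=\int_{w_0(q)}^{w_1(q)}p(q,w)\,dw
\]
is holomorphic in the interior of $\Delta$.

For each $\zeta\in\partial\Delta$ there is a connected finite union of open discs $O\supset X_\zeta$ such that $X_q\subset O\subset X'_q$ for all $q\in\Delta$ near $\zeta$. Any two points of $O$ are joined in $O$ by a path of bounded length. By compactness of $\partial\Delta$, there is a constant $c$, independent of $p$, such that $|I_p|\le c\max_{X'}|p|$ near $\partial\Delta$. The same bound then holds at $q_0$.

Hence $p\mapsto I_p(q_0)$ extends continuously to the uniform closure of the polynomials on $X'$. It vanishes on the closed ideal generated by $q-q_0$, so it is continuous on the quotient Banach algebra. The spectrum of $w$ in this quotient is $X'_{q_0}$. By Runge's theorem there are polynomials $g_\nu(w)$ which converge, uniformly near $X'_{q_0}$, to the indicator function of $O_1$. Their derivatives tend to zero near this spectrum, and therefore in the quotient algebra by Cauchy's formula. So $I_{g'_\nu}(q_0)\to0$. But $I_{g'_\nu}(q_0)=g_\nu(w_1(q_0))-g_\nu(w_0(q_0))\to1$, a contradiction. \done

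Recall that a continuous logarithm of a continuous function on a compact set extends to a continuous logarithm on a neighborhood of that set.

\begin{lemma}\label{logs}
Let $f$ be continuous on a compact set $W\subset\C^2$, and let $\Theta\subset\C$. Suppose that for each $q\in\Theta$ the fiber $W_q$ is connected and $f(q,\cdot)$ has a continuous logarithm on it. Suppose also that $\psi(q)\in W_q$ is continuous on $\Theta$ and that $\ell(q)$ is a continuous logarithm of $f(q,\psi(q))$. Then $f$ has a continuous logarithm on $W\cap(\Theta\times\C)$ which equals $\ell$ on the graph of $\psi$.
\end{lemma}

\pf{Lemma \ref{logs}} On each fiber take the unique continuous logarithm with value $\ell(q)$ at $\psi(q)$. The one chosen on $W_{q_0}$ extends to a neighborhood in $W$, and this neighborhood contains all nearby fibers. By continuity the extension equals $\ell(q)$ at $(q,\psi(q))$ for $q\in\Theta$ near $q_0$. It therefore agrees with the logarithms chosen on those fibers. \done

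\section{Echo-Based Control}

The main technical results are the following.

\begin{proposition}\label{nec}
If the rate $\sigma$ is attainable, then $\Lambda\cap Z_\sigma[a,b]=\emptyset$. If in addition the network is a relayed network of two-way links, then $\Lambda\cap Z_\sigma[2a,2b]=\emptyset$.
\end{proposition}

\begin{proposition}\label{suf}
If $\Lambda\cap Z_\sigma[da,db]=\emptyset$, then the rate $\sigma$ is attainable.
\end{proposition}

\noindent Together they give an exact criterion.

\begin{theorem}\label{main}
Let (\ref{plant}) be jointly controllable and jointly observable, and let the network be strongly connected. Suppose that it either has period $d=1$ or is a relayed network of two-way links, in which case $d=2$. Then for any $0\le a\le b$ and $\sigma\ge0$, the rate $\sigma$ is attainable if and only if no fixed eigenvalue of (\ref{plant}) lies in $Z_\sigma[da,db]$.
\end{theorem}

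\subsection{Necessity}

Proposition \ref{nec} rests on the fact that a controller which tolerates every admissible delay must also tolerate every mimic.

\begin{lemma}\label{cross}
Let $f(q,w)$ be a polynomial in $w$ whose coefficients are continuous on $\Delta$ and holomorphic in its interior, with $f(0,w)\equiv1$. If $f(q,e^{-s\tau})\ne0$ for all $s\in\HC$ and $\tau\in[a,b]$, then $f$ has no zero on $X$. In particular $f(q,0)\ne0$ whenever $s\in Z_\sigma[a,b]$.
\end{lemma}

\pf{Lemma \ref{cross}} First, $f$ has no zero on $X_{\partial}$. Only the fibers which were filled in to form unit discs need attention. Together with $q=0$, the points over which they lie form an arc of $\partial\Delta$. Along this arc $f(q,\cdot)$ has no zero on the unit circle, so its number of zeros in the disc is constant. At $q=0$ that number is zero.

Next, $f(q,e^{-sa})$ is continuous and nonzero on $\Delta$, with value $1$ at $q=0$. It therefore has a continuous logarithm vanishing at $q=0$. The fibers of $X_{\partial}$ are contractible, so Lemma \ref{logs} extends this logarithm to the part of $X_{\partial}$ over $\partial\Delta\setminus\{0\}$. Near $q=0$ the extension is the principal logarithm. Hence $f$ has a continuous logarithm on all of $X_{\partial}$, and so on a neighborhood of $X_{\partial}$ in $\Delta\times\C$.

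Let $w$ be a mimic. Its graph over any circle sufficiently close to $\partial\Delta$ lies in this neighborhood, so $f(q,w(q))$ has winding number zero on that circle. By the argument principle it has no zeros. \done

\pf{Proposition \ref{nec}} Suppose that controllers attaining the rate $\sigma$ are given, and let $\bar n$ be the total dimension of $x$ and the $z_i$. Give all arcs the same delay $\tau$. The characteristic function is then $\det(sI-M_0-e^{-s\tau}M_1)$, where $M_0$ is the closed-loop matrix with all $H_e$ set to zero. Lemma \ref{cross} applies to $f=q^{\bar n}\det(sI-M_0-wM_1)$ and shows that $M_0$ has no eigenvalue in $Z_\sigma[a,b]$. But $M_0$ results from decentralized control, so its spectrum contains $\Lambda$.

In a relayed network, give the delay $a$ to each link joining two relays and the delay $\tau$ to all other links. List the relays' states last. With $w=e^{-s\tau}$, the characteristic function takes the form
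\[
\det\matt{sI-M_{11}&-wM_{12}\\-wM_{21}&sI-M_{22}-e^{-sa}M_{23}},
\]
where $M_{11}$ results from decentralized control. This is an even polynomial in $w$, hence a polynomial in $w^2=e^{-2s\tau}$, and at $w=0$ it vanishes on $\Lambda$. Multiply by $q^{\bar n}$ and apply Lemma \ref{cross} with the interval $[2a,2b]$. \done

\subsection{Sufficiency}

Three lemmas are needed to justify Proposition \ref{suf}. The first is a form of the result of \cite{wd}.

\begin{lemma}\label{pre}
There are decentralized controllers for which every closed-loop eigenvalue in $\HC$ belongs to $\Lambda$.
\end{lemma}

\pf{Lemma \ref{pre}} Decentralized dynamic control amounts to applying static gains $F_i$ to an extension of (\ref{plant}) by integrators $\dot z_i=v_i$, in which channel $i$ has input $(u_i,v_i)$ and output $(y_i,z_i)$. Choose the dimensions and gains to minimize the number of eigenvalues in $\HC$, counted with multiplicity. Since $\HC$ is closed, all gains in a small product of open balls about the chosen ones are also minimizers.

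For any such gains, the part of the closed-loop system which is controllable and observable through channel $i$ has no eigenvalue in $\HC$. Otherwise an additional compensator at that channel would lower the count. The remaining eigenvalues do not depend on $F_i$. Changing one gain at a time shows that the eigenvalues in $\HC$ are constant on the product of balls. The characteristic polynomial depends polynomially on the gains, so each of these is an eigenvalue for all gains. Taking $v_i=-\kappa z_i$ and arbitrary static feedback from $y_i$ to $u_i$ shows that each belongs to $\Lambda$. \done

Apply these controllers. With the extended channels, the resulting system is again jointly controllable and jointly observable. A controller of the form (\ref{ctrl}) for it gives one of the same form for (\ref{plant}). It may therefore be assumed from now on that
\begin{equation}\label{wlog}
A\text{ has no eigenvalue in }Z_\sigma[da,db].
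\end{equation}

Introduce variables $w=(w_1,\ldots,w_K)$ and $h=(h_1,\ldots,h_K)$, with $h_k=w_k^d$. The {\em monomial of a walk} in $\mathbb N$ is the product of the $w_{c(e)}$ over its arcs, counted with repetition.

\begin{lemma}\label{walks}
There is an integer $N\ge1$ such that every monomial in $h$ which is divisible by $(h_1\cdots h_K)^N$ is the monomial of a closed walk starting at vertex $1$.
\end{lemma}

\pf{Lemma \ref{walks}} Take a closed walk through all vertices and traverse it $d$ times. The exponent of each $w_k$ is then a multiple of $d$. Any cycle can be inserted into this walk. Inserting cycles of class $k$ raises the exponent of $w_k$ by any sufficiently large multiple of $d_k$ and leaves the other exponents unchanged. \done

Put $\mu=q(h_1\cdots h_K)^N$. An {\em echo matrix} is $\mu$ times a matrix of real polynomials in $(q,h)$. Lemma \ref{walks} will enable agent $1$ to implement any echo matrix without knowing the delays. The values of $(q,w)$ which actually occur form the bounded symmetric set
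\[
\mathcal P=\{(q,e^{-s\tau_1},\ldots,e^{-s\tau_K}):s\in\HC,\ \tau_1,\ldots,\tau_K\in[a,b]\}.
\]

For the rest of this section, $X$ and $\Gamma$ are the sets of \S\ref{mimics} {\em for the interval $[da,db]$}. Define
\[
Y=\{(q,h):(q,h_k)\in X\text{ for all }k\},\qquad D(q)=I-q(A+\kappa I)=q(sI-A).
\]
The set $Y$ is compact, symmetric and polynomially convex, and $(q,h)\in Y$ whenever $(q,w)\in\mathcal P$. By (\ref{gamma}) and (\ref{wlog}), $\det D$ has no zero on $\Gamma$. Let $S$ be the polynomial hull of a closed $\delta$-neighborhood of $\Gamma$. Since $\Gamma$ is polynomially convex, $\delta>0$ can be chosen so that $\det D$ has no zero on $S$. Choose a smooth function $\chi:\C\to[0,1]$, with $\chi(\bar q)=\chi(q)$, such that $\chi$ vanishes near $\Gamma$ and $1-\chi$ has compact support in the interior of $S$. Let $Y_1$ be the part of $Y$ on which $q\in\operatorname{supp}\chi$.

The next step is to recover $w$ from $(q,h)$ near $Y_1$. For $q\in\Delta\setminus\Gamma$, the fiber $X_q$ is polynomially convex and omits $0$, so the coordinate function has a continuous logarithm on it. By Lemmas \ref{conn} and \ref{logs}, there is a continuous logarithm on the part of $X$ over $\Delta\setminus\Gamma$ which takes the value $-sda$ at $(q,e^{-sda})$. By continuity in $\tau$, it takes the value $-sd\tau$ at $(q,e^{-sd\tau})$ for every $\tau\in[a,b]$.

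This defines $\log h_k$ on $Y_1$. These logarithms extend holomorphically to a bounded open neighborhood $\mathcal U$ of $Y_1$ on which $|\mu|$ is bounded away from zero. Setting
\[
w_k=\exp\big(\tfrac1d\log h_k\big)
\]
turns every polynomial in $q,w_1^{\pm1},\ldots,w_K^{\pm1}$ into a bounded holomorphic function of $(q,h)\in\mathcal U$. At points of $\mathcal P$ with $q\in\operatorname{supp}\chi$, this function has the same value as the original polynomial.

\begin{lemma}\label{split}
Let $\mathcal V\subset\mathcal U$ be an open neighborhood of $Y_1$. Let $F_\nu$, $\nu\ge1$, be matrices of real polynomials in $q,w_1^{\pm1},\ldots,w_K^{\pm1}$ such that $F_\nu\to0$ uniformly on $\mathcal V\cap\{q\in S\}$. Then there are echo matrices $G_\nu$ and an open neighborhood $\Omega$ of $Y$ such that
\begin{enumerate}
\item[(i)] $G_\nu-\chi F_\nu\to0$ uniformly on $\mathcal P$, and
\item[(ii)] $G_\nu\to0$ uniformly on $\Omega\cap\{q\in S\}$.
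\end{enumerate}
\end{lemma}

\noindent What makes the lemma useful is that the $F_\nu$ may grow without restriction where $q\notin S$.

\pf{Lemma \ref{split}} It is enough to treat scalars. Choose an open polynomial polyhedron $\Omega_1\supset Y$ so small that $\Omega_1\cap\{q\in\operatorname{supp}\chi\}\subset\mathcal V$. Then $g_\nu=\chi F_\nu/\mu$, extended by zero, is smooth on $\Omega_1$, and
\[
\bar\partial g_\nu=(F_\nu/\mu)\,\bar\partial\chi .
\]
The support of $\bar\partial\chi$ lies in the interior of $S$. By the hypothesis and Cauchy's estimates, $\bar\partial g_\nu\to0$ in $C^\infty(\Omega_1)$.

Since $\Omega_1$ is pseudoconvex, $\bar\partial$ maps the Fr\'echet space of smooth functions on $\Omega_1$ onto that of smooth $\bar\partial$-closed $(0,1)$-forms \cite{hor}. By the open mapping theorem there are functions $v_\nu\to0$ in $C^\infty(\Omega_1)$ with $\bar\partial v_\nu=\bar\partial g_\nu$. Let $\Omega$ be a symmetric open neighborhood of $Y$ with compact closure in $\Omega_1$. Each $g_\nu-v_\nu$ is holomorphic on $\Omega_1$. By the Oka--Weil theorem it is within $1/\nu$ of a polynomial $p_\nu(q,h)$ on $\Omega$.

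Thus $\mu p_\nu-\chi F_\nu\to0$ uniformly on $\Omega$, which gives (i) and (ii) for $\mu p_\nu$. Because $F_\nu$ is real and $\mathcal P$, $\Omega$, $S$ and $\chi$ are symmetric, (i) and (ii) remain true when the coefficients of $p_\nu$ are conjugated. They therefore remain true when the coefficients are replaced by their real parts. \done

\pf{Proposition \ref{suf}} Fix paths from vertex $1$ to each vertex $i$ and from each $i$ to $1$. Let $\gamma_i$ and $\tilde\gamma_i$ be their monomials, with $\gamma_1=\tilde\gamma_1=1$, and put
\[
\mathcal B=q\matt{\gamma_1B_1&\cdots&\gamma_mB_m},\qquad
\mathcal C=q\,\text{column}\{\tilde\gamma_1C_1,\ldots,\tilde\gamma_mC_m\}.
\]
By controllability and the fact that $D(0)=I$, the matrix $\matt{D&qB}$ has full row rank for every $q\in\C$. It therefore has a real polynomial right inverse. Observability gives the dual statement. After dividing blocks of these inverses by the $\gamma_i$ and $\tilde\gamma_i$, one obtains
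\[
DP+\mathcal BQ=I,\qquad \tilde PD+\tilde Q\mathcal C=I,
\]
where $P,\tilde P$ are real polynomial matrices in $q$, and $Q,\tilde Q$ are real polynomial matrices in $q$ and the $w_k^{-1}$.

By Runge's theorem and the symmetry of $S$, there are real polynomials $r_\nu(q)$ converging uniformly on $S$ to $1/\det D$. Define
\[
\rho_\nu=1-r_\nu\det D,\qquad V_\nu=r_\nu\operatorname{adj}D+\rho_\nu P,\qquad
\tilde V_\nu=r_\nu\operatorname{adj}D+\rho_\nu\tilde P .
\]
These depend on $q$ only. On $S$, $\rho_\nu\to0$ uniformly and the $\tilde V_\nu$ are uniformly bounded. Moreover
\begin{equation}\label{bez}
DV_\nu+\rho_\nu\mathcal BQ=I,\qquad \tilde V_\nu D+\rho_\nu\tilde Q\mathcal C=I .
\end{equation}
In particular $V_\nu(0)=I$.

Lemma \ref{split} will now be used three times. First apply it to $\rho_\nu Q$, with $\mathcal V=\mathcal U$, to obtain echo matrices $U_\nu$ and a neighborhood $\Omega$. By (\ref{bez}),
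\[
R_\nu:=DV_\nu+\mathcal BU_\nu-I=\mathcal B(U_\nu-\chi\rho_\nu Q)-(1-\chi)\rho_\nu(I-DP),
\]
so $R_\nu\to0$ uniformly on $\mathcal P$.

Second, apply it to $\rho_\nu\tilde Q$. In the same way this gives echo matrices $\tilde U_\nu$ such that
\[
\tilde R_\nu:=\tilde V_\nu D+\tilde U_\nu\mathcal C-I\to0
\]
uniformly on $\mathcal P$. Each $V_\nu$ is bounded on $\Delta$. So after replacing $(\tilde V_\nu,\tilde U_\nu,\tilde R_\nu)$ by a subsequence, while leaving $(V_\nu,U_\nu,R_\nu)$ unchanged, it can be assumed that also $\tilde R_\nu V_\nu\to0$ uniformly on $\mathcal P$.

Third, consider $F_\nu=\tilde V_\nu\mathcal BU_\nu$. By property (ii) of the $U_\nu$ and the uniform bound on the $\tilde V_\nu$, this sequence tends to zero uniformly on both $\mathcal U\cap\Omega\cap\{q\in S\}$ and $\mathcal P\cap\{q\in S\}$. The former allows the lemma to be applied with $\mathcal V=\mathcal U\cap\Omega$. The latter shows that $(1-\chi)F_\nu\to0$ on $\mathcal P$. Hence there are echo matrices $G_\nu$ with $G_\nu-F_\nu\to0$ uniformly on $\mathcal P$.

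Now define
\[
\mathcal M_\nu(q,w)=\matt{D&-\mathcal BU_\nu\\ \tilde U_\nu\mathcal C&V_\nu+G_\nu}.
\]
Direct multiplication gives
\[
\matt{I&0\\ \tilde V_\nu&I}\mathcal M_\nu\matt{I&-V_\nu\\0&I}
=\matt{D&-I\\I&0}+\matt{0&-R_\nu\\ \tilde R_\nu&G_\nu-F_\nu-\tilde R_\nu V_\nu}.
\]
The first matrix on the right is bounded on $\mathcal P$ and has determinant $1$. The second tends to zero uniformly. Fix $\nu$ so large that
\begin{equation}\label{det}
|\det\mathcal M_\nu-1|\le\tfrac12\quad\text{on }\mathcal P,
\end{equation}
and drop the subscript.

It remains to implement $\mathcal M$. In transfer function notation the control law is
\begin{equation}\label{law}
\eta_i=q\tilde\gamma_iy_i,\qquad \xi=(I-V-G)\xi-\tilde U\eta,\qquad u_i=\gamma_i(U\xi)_i ,
\end{equation}
where $\eta=\text{column}\{\eta_1,\ldots,\eta_m\}$ and $\xi$ are signals at agent $1$, and $(U\xi)_i$ is the block of $U\xi$ belonging to channel $i$. A factor $q$ is a local first-order lag with pole $-\kappa$. To carry a signal $v$ across an arc of class $k$, the receiving agent uses a fresh state $z$ with
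\[
\varepsilon\dot z(t)=-z(t)+v(t-\tau_k),\qquad \varepsilon>0,\quad\varepsilon\sigma<1 .
\]
This conforms to (\ref{ctrl}) whenever $v$ is a linear function of the sender's state. The factors $\gamma_i$ and $\tilde\gamma_i$ are implemented in this way along their paths.

By Lemma \ref{walks} and $V(0)=I$, each entry of $I-V-G$, $U$ and $\tilde U$ is a real linear combination of terms $q^j\gamma$, where $j\ge1$ and $\gamma$ is the monomial of a possibly empty closed walk at vertex $1$. Implement each term separately, by $j$ local lags followed by transmission around that walk. Then $\xi$ and $U\xi$ are linear functions of agent $1$'s state, and there is no algebraic loop. The result is a family of controllers of the form (\ref{ctrl}), independent of the delays, which implements (\ref{law}) with $w_k=e^{-s\tau_k}/(1+\varepsilon s)$.

Consider the Laplace-transformed equations for $x$, $\xi$ and the states of all the lags. Eliminating $\xi$ gives the closed-loop characteristic matrix. On the other hand, when $x$ and $\xi$ are viewed as inputs, the lags form an acyclic network. Their block is thus triangular, with diagonal entries $s+\kappa$ and $s+1/\varepsilon$. Eliminating this block leaves $\mathcal M$ with its first block row divided by $q$. The characteristic function is therefore
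\[
(s+\kappa)^{n_1}(s+1/\varepsilon)^{n_2}
\det\mathcal M\Big(q,\frac{e^{-s\tau_1}}{1+\varepsilon s},\ldots,\frac{e^{-s\tau_K}}{1+\varepsilon s}\Big)
\]
for some integers $n_1,n_2\ge0$. Every term of $\mathcal M$ which involves $w$ has a factor $q$, and for each fixed $l$,
\[
q\big((1+\varepsilon s)^{-l}-1\big)\to0\quad\text{uniformly on }\HC\text{ as }\varepsilon\to0 .
\]
By (\ref{det}), for small $\varepsilon$ the characteristic function has no zero in $\HC$ for any delay vector in $[a,b]^K$. \done

\section{Delay Margins and Convergence Rates}\label{margins}

The purpose of this section is to turn the preceding conditions into numbers. For $\lambda=\alpha+\ii\beta$ with $\alpha>0$, let
\[
\theta_\lambda(\omega)=2\arctan\frac{\omega-\beta}{\alpha}+2\arctan\frac\beta\alpha,\qquad
T(\lambda)=\sup_{\omega\ne0}\frac{\theta_\lambda(\omega)}{\omega}.
\]
Thus $T(\lambda)=2/\lambda$ for real $\lambda>0$. On the imaginary axis put $T(\ii\beta)=2\pi/|\beta|$, with $T(0)=\infty$. Finally let
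\[
T_\Lambda=\min\{T(\lambda):\lambda\in\Lambda,\ \re\lambda\ge0\},
\]
the minimum of the empty set being $\infty$.

\begin{theorem}\label{margin}
Under the assumptions of \S\ref{prob}, let the delays range over $[0,T]$ with $T>0$. Stabilization is possible if $T<T_\Lambda/d$ and impossible if $T\ge T_\Lambda$. Furthermore:
\begin{enumerate}
\item on a network of period one, it is possible if and only if $T<T_\Lambda$;
\item on a relayed network of two-way links, it is possible if and only if $T<T_\Lambda/2$.
\end{enumerate}
\end{theorem}

Consider, for example, the single-input, single-output process with unstable pole $\lambda$ and zero $\zeta$ mentioned in \S\ref{prob}, and give its sensor and actuator to different agents. It can be stabilized over any connected network of two-way links whenever $T<1/\lambda$. This is so however far apart the two agents are and however close $\zeta$ is to $\lambda$.

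Theorem \ref{margin} follows at once from Propositions \ref{nec} and \ref{suf} and the next lemma.

\begin{lemma}\label{zset}
For $T>0$, $Z_0[0,T]=\{\lambda:\re\lambda\ge0,\ T(\lambda)\le T\}$.
\end{lemma}

\pf{Lemma \ref{zset}} For imaginary $\lambda$ this follows from the definition of $E_\lambda$. Let $\re\lambda>0$. The all-pass function $b_\lambda(s)=(1-s/\lambda)/(1+s/\bar\lambda)$ vanishes at $\lambda$ and satisfies $b_\lambda(\ii\omega)=e^{-\ii\theta_\lambda(\omega)}$. Since $\theta_\lambda(\omega)/\omega>0$, it is a mimic if $T(\lambda)\le T$.

Conversely, let $w$ be a mimic with $w(\lambda)=0$. Its modulus tends to $1$ along the segment $\{\ii\omega:|\omega|<2\pi/T\}$, so by reflection it extends holomorphically across this segment. There $w(\ii\omega)=e^{-\ii\varphi(\omega)}$, with $\varphi$ continuous and $\varphi(0)=0$. Modulo $2\pi$, $\varphi(\omega)$ lies between $0$ and $\omega T$. Since $|\omega|T<2\pi$, continuity shows that $\varphi(\omega)$ itself does.

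The function $w/b_\lambda$ is holomorphic and bounded by $1$ in the right half plane, and it has modulus $1$ on the segment. By the Cauchy--Riemann equations, its phase lag $\varphi-\theta_\lambda$ is nondecreasing there. This lag vanishes at $\omega=0$, so
\[
\theta_\lambda(\omega)/\omega\le\varphi(\omega)/\omega\le T,\qquad 0<|\omega|<2\pi/T .
\]
For $|\omega|\ge2\pi/T$, the bound $\theta_\lambda(\omega)/\omega\le T$ holds because $|\theta_\lambda|<2\pi$. Hence $T(\lambda)\le T$. \done

The finding of \cite{wflm,lwfm} that known delays permit arbitrarily fast convergence carries over to the present setting. If there is a fixed eigenvalue, it fails under any amount of uncertainty.

\begin{theorem}\label{rates}
Under the assumptions of \S\ref{prob}, the following hold.
\begin{enumerate}
\item If $a=b$ or $\Lambda=\emptyset$, every rate is attainable.
\item If $a<b$ and $\lambda\in\Lambda$, no rate $\sigma\ge\max\{2|\lambda|,\,10/(b-a)\}$ is attainable.
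\item If $[a,b]=[0,T]$ with $T>0$, and $|\lambda|\le1/(4dT)$ for all $\lambda\in\Lambda$, then the rate $1/(4dT)$ is attainable.
\end{enumerate}
\end{theorem}

\pf{Theorem \ref{rates}} If $a=b$, the maximum principle shows that the only mimic for $[da,db]$ is $e^{-sda}$, so the forbidden set is empty. Proposition \ref{suf} now gives the first claim.

For the second, let $\tau_0=(a+b)/2$ and let $\ell(s)$ be the principal logarithm of $(s+2\sigma+\bar\lambda)/\sigma$. Put
\[
w(s)=\frac{\lambda-s}{\sigma}\exp\Big(-s\tau_0-\frac{s\,\ell(s)}{s+2\sigma}\Big)
=\frac{\lambda-s}{s+2\sigma+\bar\lambda}\exp\Big(-s\tau_0+\frac{2\sigma\ell(s)}{s+2\sigma}\Big).
\]
This function is bounded and holomorphic on $\HH$ and vanishes at $\lambda\in\HH$. On $\partial\HH$ one has $s+2\sigma=-\bar s$ and $(\lambda-s)/\sigma=e^{\bar\ell}$. There, consequently, $w(s)=e^{-s\tau}$ with $\tau=\tau_0-2\re(\ell/\bar s)$. Since $|\lambda|\le\sigma/2$ and $|s|\ge\sigma$,
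\[
|\ell|\le\ln(2|s|/\sigma)+\pi/2\le\tfrac52|s|/\sigma .
\]
Thus $|\tau-\tau_0|\le5/\sigma\le(b-a)/2$. So $w$ is a mimic, and Proposition \ref{nec} applies.

For the third, let $\sigma=1/(4dT)$ and let $w$ be a mimic for $[0,dT]$. For $s\in\partial\HH$ and $0\le\tau\le dT$, one has $|e^{-s\tau}-1|\le|s|\,dT\,e^{1/4}$ and $|s|=|s+2\sigma|$. The maximum principle applied to $(w-1)/(s+2\sigma)$ gives
\[
|w(\lambda)-1|\le|\lambda+2\sigma|\,dT\,e^{1/4}\le\tfrac34e^{1/4}<1
\]
for $\lambda\in\Lambda\cap\HH$. No point of $\partial\HH$ is forbidden when $\sigma>0$, so Proposition \ref{suf} applies. \done

\section{Independent One-Way Delays}\label{oneway}

An example shows that the assumption about cycles cannot simply be dropped. Let $m\ge3$ agents be arranged along a path, with arcs in both directions, and let
\[
\dot x=\lambda x+u_m,\qquad y_1=x,\qquad \lambda>0,
\]
all other $B_i$ and $C_i$ being zero. Then $\Lambda=\{\lambda\}$. If each link has the same delay in both directions, the network is relayed. By Theorem \ref{margin}, stabilization for delays in $[0,T]$ is then possible exactly when $T<1/\lambda$.

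Suppose instead that the delays of all $2(m-1)$ arcs vary independently in $[0,T]$. Give each arc $i\to i+1$ the delay $\tau$ and each reverse arc the delay $T-\tau$. In the Laplace-transformed closed-loop equations, substitute $z_i=e^{-s(i-1)\tau}\hat z_i$. This similarity transformation replaces the forward delays by $0$ and the reverse delays by $T$. It also multiplies the input of the process by $w=e^{-s(m-1)\tau}$.

The characteristic function, multiplied by the appropriate power of $q$, is thus a function $f(q,w)$ of the kind in Lemma \ref{cross}. It vanishes at $s=\lambda$, $w=0$. By Lemmas \ref{cross} and \ref{zset}, applied with the interval $[0,(m-1)T]$, stabilization requires
\[
T<\frac{2}{(m-1)\lambda}.
\]
Here every round trip over a link takes the time $T$, so echoes reveal nothing about $\tau$. The same ambiguity limits clock synchronization \cite{fgk}.

\section{Concluding Remarks}

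Communication with known delays removes the fixed spectrum as an obstacle to control. The results above show that the same spectrum determines how accurately the delays must be known: exactly for networks of period one and for relayed networks, and, as far as the delay margin is concerned, within a factor $d$ in general. For two-way links which directly join agents with access to the process, the position of the margin between $T_\Lambda/2$ and $T_\Lambda$ has not been determined.

The sufficiency proof establishes existence by approximation. It calls for a centralized design and gives no bounds on controller dimensions, gains or noise amplification. It also relies on the delays being constant. The impossibility results concern linear time-invariant controllers only, and in a single loop time-varying controllers are known to escape such limits \cite{md}. Finding the least dimension and noise gain with which a given fraction of the margin can be achieved is a natural next problem.

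\end{document}
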